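\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hb}{\widehat b}
\newcommand{\hH}{\widehat H}
\newcommand{\hT}{\widehat T}

\begin{document}

\title{On the Asymptotic Normality of Robust Pseudo-Posteriors\\ under Arbitrary Contamination and Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $R^{(\alpha)}$-posterior is meant for data containing outliers, but its Bernstein--von Mises theorem for independent non-homogeneous observations, due to Majumder, Basu and Ghosh, treats one fixed sampling law in a fixed dimension. We prove a Bernstein--von Mises theorem that holds simultaneously for all data sets obtained by arbitrarily replacing up to a small constant fraction of the observations. The dimension $p$ may grow with the sample size $n$, and the total variation error is bounded explicitly. The conditions are verified for linear regression with known or unknown variance and for logistic regression. For linear regression with known variance and comparable leverages, matching lower bounds give necessary and sufficient conditions for both forms of the original theorem. For example, with normal covariates and a fraction $\epsilon$ of outliers, the form using the observed curvature has worst-case error of order $p^{3/2}/n+p\epsilon\sqrt{\log(e/\epsilon)/n}$. Outliers thus lower its critical dimension from $n^{2/3}$ to $n^{1/2}$. Centring at the posterior mean restores $n^{2/3}$, even under a constant fraction of outliers.
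\end{abstract}

\section{Introduction}

Regression with fixed covariates is the standard source of independent non-homogeneous (INH) data. In the general INH set-up, $X_1,\ldots,X_n$ are independent with densities $g_i$, which are modelled by densities $f_{i,\theta}$ sharing a parameter $\theta\in\Theta\subseteq\R^p$. A few outliers can ruin the ordinary posterior of $\theta$. One remedy, introduced by Ghosh and Basu \cite{GB}, uses the density power divergence \cite{BHHJ}
\[
d_\alpha(g,f)=\int\Big[f^{1+\alpha}-\Big(1+\frac1\alpha\Big)f^\alpha g+\frac1\alpha g^{1+\alpha}\Big],\qquad\alpha>0 .
\]
Given data $y=(y_1,\ldots,y_n)$ and a prior $\Pi$ with density $\pi$, the $\alpha$-likelihood and the $R^{(\alpha)}$-posterior are
\[
Q_y(\theta)=\sum_{i=1}^n\Big[\frac1\alpha f_{i,\theta}^\alpha(y_i)-\frac1{1+\alpha}\int f_{i,\theta}^{1+\alpha}\Big],
\qquad
\Pi_y(d\theta)\propto e^{Q_y(\theta)}\pi(\theta)\,d\theta .
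\]
The maximiser $\widehat\theta_y$ of $Q_y$ is the minimum density power divergence estimator (MDPDE). The mean $\widehat\theta^E_y$ of $\Pi_y$ is the expected $R^{(\alpha)}$-posterior estimator (ERPE).

The main result of Majumder, Basu and Ghosh \cite[Theorem 2.1]{MBG} is a Bernstein--von Mises (BVM) theorem for this posterior. For fixed $p$, it states that $\Pi_X$ approaches, in total variation, a normal law centred at the MDPDE. The theorem has two forms, according to whether the precision matrix is the expected or the observed curvature of $Q_X$. It gives no rate. It also assumes that a single parameter $\theta_g$ fits every $g_i$ best, which generally fails when some observations are corrupted.

Later BVM theorems for generalized posteriors \cite{Miller,MAR,LS,FAM} cover more losses and sampling schemes, still for a fixed dimension and a fixed sampling law. In \cite{MAR}, arbitrary replacement of observations is studied through a breakdown point, which does not describe the shape of the posterior. The contaminated asymptotics of \cite{HKS} concern quantile regression in fixed dimension, with outliers that diverge. Adversarial outliers are treated in \cite{HNS} for the Welsch regression estimator, but not for a posterior.

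The theory in growing dimension goes back to Ghosal \cite{Ghosal}. The best general bounds for the normal approximation have order $p/\sqrt n$ \cite{KGB,Kat1}, with an effective-dimension version in \cite{KS}. Katsevich \cite{Kat2} identified the leading error term up to a remainder of order $p^2/n$, and showed that $p^2\ll n$ is necessary in general. Larger dimensions are reached in \cite{KK,PK} by non-normal approximations. These works do not determine how the error depends on the number of outliers.

In this paper we prove a BVM theorem that is uniform over the positions and the values of $k\le\epsilon_0n$ outliers and allows $p\to\infty$. For the linear model with known variance we find the exact order of the worst-case error, as a function of $k$ and the design, for both forms of the theorem of \cite{MBG}. The two forms are equivalent in the classical setting, but they turn out to have different ranges of validity. A third form, centred at the ERPE, can have a larger range than either. To our knowledge, neither the uniform theorem nor these rates were known.

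Section \ref{sec:gen} contains the general theorem and three regression examples. Section \ref{sec:lin} gives the exact rates, and Section \ref{sec:con} concludes. The proofs, with credits for the techniques they borrow, are in the Appendix.

\section{Asymptotic Normality of the $R^{(\alpha)}$-Posterior under Contamination}\label{sec:gen}

We write the model as $f_{i,\theta}=f_i(\,\cdot\,;Z_i\theta)$, where $Z_i$ is a known $d\times p$ matrix. The numbers $d$ and $\alpha$ are fixed, while $p$, the model, the $g_i$ and the prior may depend on $n$. Every INH model of fixed dimension has this form, with $Z_i=I_p$. Put
\[
q_i(x,\vartheta)=\frac1\alpha f_i^\alpha(x;\vartheta)-\frac1{1+\alpha}\int f_i^{1+\alpha}(\,\cdot\,;\vartheta),
\qquad\text{so that}\qquad Q_y(\theta)=\sum_iq_i(y_i,Z_i\theta).
\]
We use $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the Frobenius norm of an array and $\|\cdot\|_\op$ for the operator norm. For a third order array $T$ and a matrix $L$, the vector $T[L]$ has entries $\sum_{j,l}T_{ijl}L_{jl}$.

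Assume that $S=\sum_iZ_i^TZ_i$ is invertible, and let $U_i=Z_iS^{-1/2}$. The leverages $h_i=\|U_i\|^2$ add up to $p$. Put $h=\max_ih_i$ and
\[
\lambda(t)=\max_{|I|\le t}\Big\|\sum_{i\in I}U_i^TU_i\Big\|_\op,\qquad
B_k=\max_{|I|\le k}\,\max_{|v|=1}\sum_{i\in I}|U_iv|,\qquad
\Gamma^2=\sum_{i,l}\|U_iU_l^T\|_\op^3 .
\]
Thus $\lambda(t)$ is the largest share of information that $t$ observations carry in one direction, a normalised version of the subset smoothness constant of \cite{BJK}. The number $B_k$ measures how far $k$ observations of bounded influence can move an estimator. By the Cauchy--Schwarz inequality, $B_k^2\le k\lambda(k)\le k$.

For a target value $\theta_g$, we use the local parameter $b=S^{1/2}(\theta-\theta_g)$ and the balls $\B(\delta)=\{|b|\le\delta\sqrt n\}$. We make the following assumptions, with positive constants $\delta_0,K,\kappa$ free of $n$.

\begin{itemize}
\item[(C1)] $\B(\delta_0)\subset\Theta$. For all $i$ and $x$, the function $q_i(x,\cdot)$ is four times continuously differentiable near $\{Z_i\theta:\theta\in\B(\delta_0)\}$, and its derivatives of orders one to four have norm at most $K$ there.
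\item[(C2)] $M(\theta)=\max\{1,\sup_{i,x}f^\alpha_{i,\theta}(x)\}$ is finite, and $M(\theta_g)\le K$. For each $\delta>0$ there is $c_\delta>0$ such that, with probability tending to one,
\[
Q_X(\theta)-Q_X(\theta_g)\le-c_\delta\,nM(\theta)\quad\text{for all }\theta\in\Theta\setminus\B(\delta).
\]
\item[(C3)] $E\nabla Q_X(\theta_g)=0$ and $J:=-E\nabla^2Q_X(\theta_g)\succeq\kappa S$.
\item[(C4)] $h\log n\to0$ and $\lim_{t\downarrow0}\limsup_n\lambda(tn)=0$.
\item[(C5)] $\log\Pi(|b|\le1)=o(n)$ and $\log\int(1+|b|)\,d\Pi=o(n)$.
\end{itemize}
For bounded densities and $S\asymp nI_p$, (C2) is the separation condition (E2) of \cite{MBG}. It is imposed on the uncontaminated sample only. In (C3), only the sum of the expected scores has to vanish. The moment condition in (C5) is needed only for statements about the ERPE.

The prior enters the error bounds through $\omega=\omega_n(\delta)$, the least number in $[0,\infty]$ such that
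\[
|\log\pi(b)-\log\pi(b')|\le\omega\,(1+|b-b'|)\qquad\text{for all }b,b'\in\B(\delta).
\]
We set $\omega=\infty$ if $\pi$ vanishes somewhere on $\B(\delta)$.

Let $\Y_k$ be the set of all data sets $y$ that differ from $X$ in at most $k$ coordinates. The outliers may therefore be chosen after seeing $X$ and the design. With $\widehat J_y=-\nabla^2Q_y(\widehat\theta_y)$, define the worst-case total variation distances
\begin{gather*}
\Delta_1=\sup_{y\in\Y_k}\TV\big(\Pi_y,N(\widehat\theta_y,J^{-1})\big),\qquad
\Delta_2=\sup_{y\in\Y_k}\TV\big(\Pi_y,N(\widehat\theta_y,\widehat J_y^{-1})\big),\\
\Delta_3=\sup_{y\in\Y_k}\TV\big(\Pi_y,N(\widehat\theta^E_y,\widehat J_y^{-1})\big).
\end{gather*}
Probability statements about suprema refer to measurable events on which the stated bounds hold. The theorem of \cite{MBG} says that $\Delta_1,\Delta_2\to0$ in probability when $k=0$ and $p$ is fixed.

Finally, let $H=S^{-1/2}JS^{-1/2}$ and $\bar T=E\nabla_b^3Q_X(\theta_g)$, with derivatives taken in $b$. The skewness of the uncontaminated problem is $\chi=\|\bar T\|+|\bar T[H^{-1}]|$.

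\begin{theorem}\label{thm:gen}
Assume (C1)--(C5). There is $\delta_1>0$, and for each $\delta\in(0,\delta_1]$ there is $\epsilon_0>0$, such that the following holds for every sequence $k\le\epsilon_0n$. With probability tending to one, for all $y\in\Y_k$, the MDPDE exists and is unique, $\widehat J_y$ is positive definite, and $\Pi_y$ is a probability measure with finite mean. Moreover, for constants $c,C>0$ depending only on $K,\kappa,d$:
\begin{itemize}
\item[(a)] $\Delta_j\le C\omega+O_P(r_j)$ for $j=1,2,3$, where
\[
r_1=\sqrt h(\sqrt p+B_k),\quad
r_2=\min\big\{\sqrt{hp},\ \chi+h(\sqrt p+B_k)\big\},\quad
r_3=\min\big\{r_2,\ \Gamma+h\sqrt p\big\}.
\]
\item[(b)] If $\omega\le1$, then $\sup_{y\in\Y_k}|S^{1/2}(\widehat\theta_y^E-\widehat\theta_y)|\le C\omega+O_P(r_2)$.
\item[(c)] If $h\sqrt p+\omega=o(\chi)$, then $\Delta_2\ge c\min(1,\chi)$ with probability tending to one.
\end{itemize}
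\end{theorem}

\begin{remark}
Let $p$, $\theta_g$ and the prior be fixed, with $S\asymp nI_p$ and $h=O(1/n)$ as in \cite{MBG}. Then (C4) holds because $\lambda(t)\le th$. Also $r_1=O(n^{-1/2}+k/n)$ and $r_2=O(n^{-1/2})$. If $\pi$ is positive and continuous at $\theta_g$, the first part of (C5) holds and $\limsup_n\omega\to0$ as $\delta\to0$. Both conclusions of \cite[Theorem 2.1]{MBG} then hold uniformly over any $o(n)$ outliers. If $\pi$ is also Lipschitz near $\theta_g$, then $\Delta_2=O_P(n^{-1/2})$ under a constant fraction of outliers.

The main extra requirement is (C1). It asks for four derivatives bounded in $x$, where \cite{MBG} asks for three with an integrable envelope, so our assumptions are not implied by theirs. They hold in all three examples of that paper.
\end{remark}

\begin{remark}
Under (C4), the prior $N(0,\tau^2nS^{-1})$ on $\Theta=\R^p$ satisfies (C5) if $1\le\tau\le n$ and $\theta_g^TS\theta_g=O(np)$. Indeed, it gives mass $e^{-O(p\log n)}$ to $\{|b|\le1\}$. The gradient of its log density shows that $\omega=O(\tau^{-2}\sqrt{p/n})\to0$. For $\tau^2\ge n$, $\omega$ is negligible against all the rates in this paper.
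\end{remark}

In the following examples the model is correct for the uncontaminated sample, and the design satisfies (C4). Conditions (C1)--(C3) are verified in Appendix \ref{app:ver}, so that Theorem \ref{thm:gen} applies with any prior satisfying (C5).

\medskip\noindent\textbf{Example \ref{sec:gen}.1 [Linear regression, known variance]:}
Let $f_{i,\theta}$ be the $N(z_i^T\beta,\sigma^2)$ density, with $\theta=\beta$ and $Z_i=z_i^T$. By the symmetry of the errors, $\chi=0$. If $h=O(p/n)$, then $r_2=O\{(p/n)(\sqrt p+B_k)\}$. Without outliers this is $p^{3/2}/n$, which is smaller than the general rate $p/\sqrt n$ by the factor $\sqrt{p/n}$.\hfill$\square$

\medskip\noindent\textbf{Example \ref{sec:gen}.2 [Linear regression, unknown variance]:}
Now $\theta=(\beta,\sigma)\in\R^{p-1}\times(0,\infty)$, $d=2$ and $Z_i\theta=(z_i^T\beta,\sigma)$, with a fixed true scale $\sigma_g$. Appendix \ref{app:ver} shows that $\chi\gtrsim p/\sqrt n$ when $p\to\infty$. If also $h=O(p/n)$ and $\omega=o(p/\sqrt n)$, parts (a) and (c) show that $\Delta_2$ has exact order $\min(1,p/\sqrt n)$, for every $k\le\epsilon_0n$.\hfill$\square$

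\medskip\noindent\textbf{Example \ref{sec:gen}.3 [Logistic regression]:}
Let $X_i$ be Bernoulli with log odds $z_i^T\beta_g$, where $n^{-1}\sum_i(z_i^T\beta_g)^2=O(1)$, and let $Z_i=z_i^T$. If $h=O(p/n)$, then $\Delta_2\le C\omega+O_P(p/\sqrt n)$. This is the rate of \cite{Kat1} for the ordinary posterior, now for a non-concave criterion and uniformly over all ways of flipping $\epsilon_0n$ labels.\hfill$\square$

\section{Exact Rates and Critical Dimensions for Linear Regression}\label{sec:lin}

We return to Example \ref{sec:gen}.1 and write $u_i=U_i^T$. We assume that the leverages are comparable:
\begin{itemize}
\item[(C6)] $\min_ih_i\ge c_*h$ for a constant $c_*>0$.
\end{itemize}
Then $h\asymp p/n$. For fixed $p$, (C6) follows from the design conditions of \cite{MBG} whenever there is an intercept, because then $h_i\ge1/n$. Put $F_k=\max_{|I|\le k}\|\sum_{i\in I}u_iu_i^T\|$ and
\[
\rho_1=\sqrt{hp}+F_k,\qquad\rho_2=h(\sqrt p+B_k),\qquad\rho_3=h\sqrt p .
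\]

\begin{theorem}\label{thm:lin}
Consider normal linear regression with known variance under (C4)--(C6). The constants $\delta_1$ and $\epsilon_0$ in Theorem \ref{thm:gen} can be chosen so that, for some $c>0$ and every sequence $k\le\epsilon_0n$:
\begin{itemize}
\item[(a)] $\Delta_j\le C\omega+O_P(\rho_j)$ for $j=1,2$.
\item[(b)] For $j=1,2,3$, if $\omega=o(\min(1,\rho_j))$, then $\liminf_nP\{\Delta_j\ge c\min(1,\rho_j)\}\ge c$.
\item[(c)] If $\omega\to0$ and $j\in\{1,2\}$, then $\Delta_j\to0$ in probability if and only if $\rho_j\to0$.
\end{itemize}
\end{theorem}

The lower bounds hold for each design satisfying the conditions, not only for a least favourable one. The rates can be evaluated for covariates drawn once from a normal law and then held fixed. Put $\epsilon=k/n$. The terms involving $\epsilon$ in \eqref{eq:gauss} are zero when $k=0$.

\begin{corollary}\label{cor}
Let $\log n\ll p\ll n/\log n$, and let the $z_i$ be independent draws from a non-singular centred normal law. Let $k\le\epsilon_0n$, with $\epsilon_0$ sufficiently small. On a set of designs whose probability tends to one, (C4) and (C6) hold and
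\begin{equation}\label{eq:gauss}
\rho_1\asymp\frac p{\sqrt n}+\epsilon\Big(\sqrt p+\log\frac e\epsilon\Big),\qquad
\rho_2\asymp\frac{p^{3/2}}n+\frac{p\,\epsilon}{\sqrt n}\sqrt{\log\frac e\epsilon},\qquad
\Gamma^2\lesssim\frac{p^3}{n^2}+\frac{p^{3/2}}n .
\end{equation}
For these designs, and priors satisfying (C5) with $\omega\to0$, Table \ref{tab} gives necessary and sufficient conditions for $\Delta_j\to0$ in probability.
\end{corollary}

\begin{table}[h]
\centering
\caption{Range of validity of the three forms of the BVM theorem in Corollary \ref{cor}}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\hline
&Centre&Curvature&General $\epsilon\le\epsilon_0$&Fixed $\epsilon>0$\\\hline
$\Delta_1$&MDPDE&expected&$p\ll\min\{n^{1/2},\ \epsilon^{-2}\}$&never\\
$\Delta_2$&MDPDE&observed&$p\ll\min\{n^{2/3},\ n^{1/2}/(\epsilon\sqrt{\log(e/\epsilon)})\}$&$p\ll n^{1/2}$\\
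$\Delta_3$&ERPE&observed&$p\ll n^{2/3}$&$p\ll n^{2/3}$\\\hline
\end{tabular}
\end{table}

The second form thus keeps its critical dimension $n^{2/3}$ up to $k\asymp n^{5/6}/\sqrt{\log n}$ outliers. Beyond that number, well placed outliers can skew the posterior enough to separate its mode from its mean. The sufficiency in the last row uses only Theorem \ref{thm:gen} and the bounds on $h$ and $\Gamma$. It therefore also holds in Example \ref{sec:gen}.3, and in Example \ref{sec:gen}.2, where $h$ and $\Gamma^2$ increase by at most $1/n$.

\section{Conclusions}\label{sec:con}

The normal approximation to the $R^{(\alpha)}$-posterior survives a constant fraction of arbitrary outliers in growing dimension, provided that the observed curvature is used. In the linear model we have found exactly how the dimension trades against the number of outliers, and the result favours centring at the ERPE. We have not determined the largest admissible $\epsilon_0$. For $\Delta_3$ we have found the critical dimension under normal covariates, but not the exact rate under contamination. Contamination of the covariates is also left open.

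\appendix

\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}

We work in the parameter $b$ and write $\B=\B(\delta)$. The MDPDE and the ERPE become $\hb$ and $\hb^E$. We put $\hH=-\nabla^2Q_y(\hb)$, $T_b=\nabla^3Q_y(b)$ and $\hT=T_{\hb}$, and we write $\|T\|_*=\|T\|+|T[H^{-1}]|$. Generic constants $c,C$ depend only on $K,\kappa,d$. Since $p\le nh$, (C4) gives $p\log n=o(n)$.

We use the following standard facts.
\begin{itemize}
\item[(F1)] Let $\nu$ have density proportional to $e^{-W}$ on a ball, with $\nabla^2W\succeq(\kappa/2)I$. The Poincar\'e, Herbst, logarithmic Sobolev and transportation inequalities \cite{BL,BGL} state that
\begin{gather*}
\mathrm{Var}_\nu\phi\le\tfrac2\kappa E_\nu|\nabla\phi|^2,\qquad
\log E_\nu e^{\phi-E_\nu\phi}\le\tfrac1\kappa\mathrm{Lip}(\phi)^2,\\
\KL(\nu'|\nu)\le\tfrac1\kappa E_{\nu'}\big|\nabla\log\tfrac{d\nu'}{d\nu}\big|^2,\qquad
|E_{\nu'}b-E_\nu b|^2\le\tfrac4\kappa\KL(\nu'|\nu).
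\end{gather*}
\item[(F2)] Let $Y_i$ be independent centred $d_1\times d_2$ matrices with $\|Y_i\|_\op\le a$. If $\sum EY_iY_i^T$ and $\sum EY_i^TY_i$ have operator norm at most $v$, then $P(\|\sum Y_i\|_\op\ge t)\le(d_1+d_2)e^{-t^2/(2v+2at/3)}$ \cite[Theorem 1.6]{Tropp}.
\item[(F3)] A polynomial $Y$ of degree at most three in jointly normal variables satisfies $EY^4\le729(EY^2)^2$ \cite[Theorem 5.10]{Janson}.
\end{itemize}

\subsection{Bounds on sums of arrays}

For an array $A$ of order $j$ on $\R^d$, let $A\circ U_i$ be the multilinear form $(v_1,\ldots,v_j)\mapsto A[U_iv_1,\ldots,U_iv_j]$. Then
\[
\nabla^jQ_y(b)=\sum_i\nabla^jq_i(y_i,Z_i\theta_g+U_ib)\circ U_i .
\]
Part (b) of the next lemma is the ``little'' Grothendieck inequality \cite{Pisier}. We include its usual proof.

\begin{lemma}\label{lem:arr}
Let $A_1,\ldots,A_n$ be arrays of order $j\ge1$.
\begin{itemize}
\item[(a)] $\|\sum_iA_i\circ U_i\|^2\le\sum_ih_i^{j-1}\|A_i\|^2$.
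\item[(b)] If all $\|A_i\|\le1$ and $|I|\le k$, then $\|\sum_{i\in I}A_i\circ U_i\|\le\sqrt{\pi d/2}\;h^{(j-1)/2}B_k$.
\item[(c)] Let $j=3$ and $T=\sum_iA_i\circ U_i$. Then $T[L]=\sum_iU_i^TA_i[U_iLU_i^T]$, and $|A_i[U_iLU_i^T]|\le h_i\|L\|_\op\|A_i\|$. If all $\|A_i\|\le1$, then $|T[L]|\le\sqrt h\|L\|$ and $\|T\|\le\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Unfolding along the first index gives $A_i\circ U_i=U_i^TW_i$, where $W_i$ is a $d\times p^{j-1}$ matrix with $\|W_i\|\le h_i^{(j-1)/2}\|A_i\|$. The matrix obtained by stacking the $U_i$ has orthonormal columns. This proves (a).

For (b), let $u_{ia}$ and $w_{ia}$ be the rows of $U_i$ and $W_i$, viewed as column vectors. For a standard normal vector $g$, put $Y=\sum_{i\in I}\sum_a|w_{ia}|\,\mathrm{sign}(g^Tw_{ia})\,u_{ia}$. Then $|Y|\le\sqrt d\,h^{(j-1)/2}B_k$ and $E[Yg^T]=\sqrt{2/\pi}\sum_{i\in I}U_i^TW_i$. Bessel's inequality gives $\|E[Yg^T]\|^2\le E|Y|^2$.

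The first two claims of (c) follow from the definitions and $\|U_iLU_i^T\|\le h_i\|L\|_\op$. By (a) for order one,
\[
|T[L]|^2\le\sum_i\|U_iLU_i^T\|^2\le h\sum_i\|U_iL\|^2=h\|L\|^2 .
\]
Finally, $\langle A_i\circ U_i,A_l\circ U_l\rangle=\langle A_i,(U_iU_l^T)^{\otimes3}A_l\rangle\le\|U_iU_l^T\|_\op^3$.
\end{proof}

Together with (C1), the lemma shows that for every $y$ and all $b,b'\in\B(\delta_0)$,
\begin{gather}
\|T_b\|\le K\min(\sqrt{hp},\Gamma),\qquad|T_b[L]|\le K\min\big(\sqrt{hp}\,\|L\|_\op,\ \sqrt h\,\|L\|\big),\label{eq:T}\\
\|\nabla^jQ_y(b)-\nabla^jQ_y(b')\|\le Kh^{(j-1)/2}|b-b'|\qquad(j=2,3),\label{eq:lip}\\
|(T_b-T_{b'})[L]|\le Kh\|L\|_\op|b-b'|.\label{eq:lip2}
\end{gather}

\begin{lemma}\label{lem:unif}
For each $\eta>0$, the following holds for all sufficiently small $\delta$ and $\epsilon_0$, and all $k\le\epsilon_0n$. Let $W_i$ be non-random $d\times d'$ matrices with $d'\le p^3$, $\sum_iW_i^TW_i\preceq I$ and $\|W_i\|_\op^2\le h$. Let $A_i(x,b)$ be $d\times d$ matrices with $\|A_i(x,b)\|\le K$ and $\|A_i(x,b)-A_i(x,0)\|\le K|U_ib|$ on $\B$. Then, with probability tending to one,
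\[
\sup_{y\in\Y_k}\,\sup_{b\in\B}\Big\|\sum_iW_i^T\{A_i(y_i,b)-EA_i(X_i,0)\}U_i\Big\|_\op\le\eta .
\]
\end{lemma}

\begin{proof}
At $(y,b)=(X,0)$, apply (F2) with $a=2Kh$ and $v=4K^2h$. As $h\log n\to0$, the norm is at most $\eta/3$ with probability tending to one.

For general $(y,b)$, let $\tau=\eta/(3K)$, and let $I$ consist of the indices with $y_i\ne X_i$ or $|U_ib|>\tau$. Then $|I|\le(\epsilon_0+\delta^2/\tau^2)n$. For unit vectors $w,v$, the bilinear form of the matrix differs from its value at $(X,0)$ by at most
\[
K\tau\sum_{i\notin I}|W_iw||U_iv|+2K\sum_{i\in I}|W_iw||U_iv|\le\frac\eta3+2K\sqrt{\lambda(|I|)} .
\]
By (C4), the last term is at most $\eta/3$ for small $\delta,\epsilon_0$ and large $n$.
\end{proof}

\subsection{Localisation}

Define
\[
\Xi=|\nabla Q_X(0)|+h^{-1/2}\|\nabla^2Q_X(0)+H\|+h^{-1}\|\nabla^3Q_X(0)-\bar T\|_* .
\]
Each norm here is that of a sum of independent centred terms. After the indicated scaling, the $i$-th term has norm at most $C\sqrt{h_i}$. Hence $E\Xi^2\le Cp$.

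\begin{lemma}\label{lem:loc}
For every sufficiently small $\delta$ there is $\epsilon_0>0$ such that, for $k\le\epsilon_0n$, the following statements hold for all $y\in\Y_k$ on an event whose probability tends to one.
\begin{itemize}
\item[(a)] $(\kappa/2)I\preceq-\nabla^2Q_y\preceq KI$ on $\B$.
\item[(b)] $Q_y$ has a unique global maximiser $\hb$, and $|\hb|\le(2/\kappa)|\nabla Q_y(0)|\le\delta\sqrt n/4$.
\item[(c)] $|\hb|+h^{-1/2}\|\hH-H\|+h^{-1}\|\hT-\bar T\|_*\le C(\Xi+B_k)$. For $y=X$, the term $B_k$ can be omitted.
\item[(d)] $\Pi_y$ is well defined and has a finite mean. If $\omega\le1$, then $\int_{\B^c}|b|\,d\Pi_y\le1/n$.
\end{itemize}
\end{lemma}

\begin{proof}
The upper bound in (a) follows from (C1). The lower bound follows from (C3) and Lemma \ref{lem:unif}, with $W_i=U_i$, $A_i=\nabla^2q_i$ and $\eta=\kappa/2$.

By (a), $Q_y$ has a unique maximiser $\hb$ over $\B$. It satisfies $\nabla Q_y(\hb)^T\hb\ge0$, so
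\[
\tfrac\kappa2|\hb|^2\le\{\nabla Q_y(0)-\nabla Q_y(\hb)\}^T\hb\le|\nabla Q_y(0)|\,|\hb| .
\]
We have $|\nabla Q_y(0)|\le\Xi+2KB_k$, $\Xi=o_P(\sqrt n)$ and $B_k\le\sqrt{\epsilon_0n}$. This gives the inequalities in (b) for small $\epsilon_0$.

Replacing one observation increases $Q(\theta)-Q(\theta_g)$ by at most $\{M(\theta)+K\}/\alpha$. So if $(1+K)\epsilon_0/\alpha\le c_\delta/2$, then (C2) gives
\begin{equation}\label{eq:out}
Q_y(b)-Q_y(0)\le-c_\delta n/2\qquad\text{outside }\B .
\end{equation}
Thus $\hb$ is the global maximiser.

For (c), let $j\in\{2,3\}$ and write $\nabla^jQ_y(\hb)-E\nabla^jQ_X(0)$ as
\[
\{\nabla^jQ_y(\hb)-\nabla^jQ_y(0)\}+\{\nabla^jQ_y(0)-\nabla^jQ_X(0)\}+\{\nabla^jQ_X(0)-E\nabla^jQ_X(0)\}.
\]
The three norms are at most $Ch^{(j-1)/2}$ times $|\hb|$, $B_k$ and $\Xi$ respectively, by \eqref{eq:lip}, Lemma \ref{lem:arr}(b) and the definition of $\Xi$. For $j=3$, the contractions with $H^{-1}$ satisfy the same bounds. For the first term use \eqref{eq:lip2}, and for the second use Lemma \ref{lem:arr}(c) followed by Lemma \ref{lem:arr}(b) for order one.

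The first claim of (d) follows from (b) and (C5). If $\omega\le1$, then (a), (b) and (C5) give
\[
\int e^{Q_y(b)-Q_y(0)}d\Pi\ge e^{-K/2}\,\Pi(|b-\hb|\le1)\ge e^{-K/2-1-|\hb|}\,\Pi(|b|\le1)=e^{-o(n)} .
\]
By \eqref{eq:out} and (C5), $\int_{\B^c}|b|\,d\Pi_y\le e^{-c_\delta n/2+o(n)}$.
\end{proof}

\subsection{Comparison with a normal law}

The use of a local logarithmic Sobolev inequality in the next lemma follows \cite{KGB,Kat1}; see also \cite{PK} for the treatment of the quartic term. Measuring the cubic term by its Frobenius norm and its trace, and bounding it below by hypercontractivity, follows \cite{Kat2}. We remove the quartic term from the lower bound by reflecting about the centre, a device used in \cite{PDS} to construct skewed approximations.

\begin{lemma}\label{lem:tv}
There is $C_1$, depending only on $K$ and $\kappa$, such that the following holds for large $n$ on the event of Lemma \ref{lem:loc}. Let $y\in\Y_k$, $|m|\le\delta\sqrt n/2$ and $(\kappa/2)I\preceq V^{-1}\preceq KI$. Put $\gamma=N(m,V)$ and
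\[
s=\|T_m\|+\big|\nabla Q_y(m)+\tfrac12T_m[V]\big|,\qquad s'=\|\nabla^2Q_y(m)+V^{-1}\| .
\]
\begin{itemize}
\item[(a)] If $\omega\le1$, then $\TV(\Pi_y,\gamma)+|\hb^E-m|\le C(s+s'+h\sqrt p+\omega)$.
\item[(b)] If $s\ge C_1(h\sqrt p+\omega)$, then $\TV(\Pi_y,\gamma)\ge c\min(1,s)$. If (C1) also holds for fifth derivatives, it suffices that $s\ge C_1(h^{3/2}\sqrt p+\omega)$.
\item[(c)] If $s'\ge C_1(s+h\sqrt p+\omega)$, then $\TV(\Pi_y,\gamma)\ge c\min(1,s')$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell=\log\pi$ on $\B$, and let $\ell_1(b)=\inf_{b'\in\B}\{\ell(b')+\omega|b-b'|\}$. Then $\ell_1$ is $\omega$-Lipschitz, and $\ell_2=\ell-\ell_1$ takes values in $[0,\omega]$.

Let $A=\nabla^2Q_y(m)+V^{-1}$. For $m+t\in\B$, the log density ratio of $\Pi_y$ to $\gamma$ at $m+t$ is
\[
\mathcal L(t)=\text{const}+\psi(t)+\tfrac12t^TAt+R(t)+\ell(m+t),\qquad
\psi(t)=\nabla Q_y(m)^Tt+\tfrac16T_m[t,t,t],
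\]
where $R$ is the remainder in the third order Taylor expansion of $Q_y$ at $m$.

Let $G\sim N(0,V)$. Expansion in Hermite polynomials gives
\[
E\psi(G)^2=\big|V^{1/2}\{\nabla Q_y(m)+\tfrac12T_m[V]\}\big|^2+\tfrac16\|T_m\circ V^{1/2}\|^2\ge cs^2 .
\]
Since $\nabla\psi(G)=\nabla Q_y(m)+\frac12T_m[V]+\frac12T_m[GG^T-V]$, we have $E|\nabla\psi(G)|^2\le Cs^2$. Also $E|AG|^2\le Cs'^2$. Taylor's theorem for each $\nabla q_i$ and Lemma \ref{lem:arr}(a) give $|\nabla R(t)|^2\le K^2\sum_i|U_it|^6$. Therefore
\begin{equation}\label{eq:R}
E\big[|\nabla R(G)|^2;\,m+G\in\B\big]\le C\sum_ih_i^3\le Ch^2p .
\end{equation}
Let $D=\{|t|\le\delta\sqrt n/2\}$, so that $m+D\subset\B$. As $p=o(n)$, the quantity $E[1+|G|;\,G\notin D]$ is exponentially small in $n$, uniformly in $V$.

(a) Let $\nu\propto e^{Q_y}1_\B$, and let $\gamma'$ and $\Pi'$ be $\gamma$ and $\Pi_y$ conditioned on $\B$. The measure $\nu$ satisfies (F1), so the estimates above give $\KL(\gamma'|\nu)\le C(s+s'+h\sqrt p)^2$. Denote centring under $\nu$ by a bar. The inequalities of Jensen and Cauchy--Schwarz give
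\[
\KL(\Pi'|\nu)\le\log E_\nu e^{2\bar\ell}\le\tfrac12\log E_\nu e^{4\bar\ell_1}+\tfrac12\log E_\nu e^{4\bar\ell_2}\le C\omega^2,
\]
where the last step uses (F1) and Hoeffding's lemma. By Pinsker's inequality and (F1), the claimed bound holds for the distance between $\Pi'$ and $\gamma'$ and for the difference of their means. Removing the conditioning costs at most $C/n\le Ch\sqrt p$, by Lemma \ref{lem:loc}(d) and the normal tail bound.

For (b) and (c), we use $|e^x-1|\ge\frac12\min(1,|x|)$. For any pair $(G,G')$ with both marginals $N(0,V)$, it gives
\[
\TV(\Pi_y,\gamma)\ge\tfrac18E\big[\min\{1,|\mathcal L(G)-\mathcal L(G')|\};\ G,G'\in D\big].
\]
Suppose that $\mathcal L(G)-\mathcal L(G')=Y+Y'$ when $G,G'\in D$, where $Y$ is as in (F3) and $EY^2=v^2$. By the Paley--Zygmund inequality, $P(|Y|\ge v/2)\ge1/1296$. If $E[Y'^2;G,G'\in D]$ is at most a sufficiently small constant times $v^2$, Chebyshev's inequality shows that the event $\{|Y+Y'|\ge v/4,\ G,G'\in D\}$ has probability bounded below. Then $\TV(\Pi_y,\gamma)\ge c\min(1,v)$. It remains to choose $G'$ and $Y$.

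(b) Take $G'=-G$ and $Y=2\psi(G)$, so that $v\ge cs$. Up to an error of at most $\omega$, $Y'$ is the value at $G$ of the odd function
\[
R(t)-R(-t)+\ell_1(m+t)-\ell_1(m-t).
\]
This function has mean zero under the law of $G$ conditioned on $D$. The Poincar\'e inequality for that law and \eqref{eq:R} give $E[Y'^2;G\in D]\le C(h^2p+\omega^2)$.

If fifth derivatives are bounded, the cubic terms in $\nabla R(t)+\nabla R(-t)$ cancel. Its squared norm is then at most $K^2\sum_i|U_it|^8$, and $h^2p$ improves to $h^3p$.

(c) Take $G'$ independent of $G$ and $Y=\frac12(G^TAG-G'^TAG')$. Then $v=\|V^{1/2}AV^{1/2}\|\ge cs'$. The same Poincar\'e inequality, applied to $\psi+R+\ell_1(m+\cdot)$, gives $E[Y'^2;G,G'\in D]\le C(s+h\sqrt p+\omega)^2$.
\end{proof}

\subsection{Completion of the proof}

The existence claims are in Lemma \ref{lem:loc}. For (a) and (b) we may assume $\omega\le1$, since $\Delta_j\le1$.

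First take $(m,V)=(\hb,H^{-1})$ in Lemma \ref{lem:tv}(a). Then $s\le C\sqrt{hp}$ by \eqref{eq:T}, so
\begin{equation}\label{eq:D1}
\Delta_1\le C\Big(\omega+\sqrt{hp}+\sup_{y\in\Y_k}\|\hH-H\|\Big).
\end{equation}
Lemma \ref{lem:loc}(c) gives the rate $r_1$.

Next take $(m,V)=(\hb,\hH^{-1})$. Then $s'=0$ and $s=\|\hT\|+\frac12|\hT[\hH^{-1}]|\le C\sqrt{hp}$. By \eqref{eq:T}, we have $|\hT[\hH^{-1}-H^{-1}]|\le C\sqrt h\|\hH-H\|$. Hence Lemma \ref{lem:loc}(c) gives
\[
\tfrac12\chi-Ch(\Xi+B_k)\le s\le\chi+Ch(\Xi+B_k),
\]
where $B_k$ can be omitted for $y=X$. Lemma \ref{lem:tv}(a) now proves the bound on $\Delta_2$ and part (b). Lemma \ref{lem:tv}(b) with $y=X$ proves part (c).

Shifting the mean of $N(m,\hH^{-1})$ by $t$ changes it by at most $C|t|$ in total variation. So part (b) gives $\Delta_3\le C\omega+O_P(r_2)$.

For the remaining bound we use an implicit version of the skew-corrected mean of \cite{Kat2}. Let $a=\frac12\hT[\hH^{-1}]$, and let $m$ maximise $Q_y(b)+a^Tb$ over $\B$. Strong concavity gives
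\[
|m-\hb|\le2|a|/\kappa\le C\sqrt{hp}=o(\sqrt n).
\]
Thus $|m|\le\delta\sqrt n/2$ and $\nabla Q_y(m)=-a$. With $V=\hH^{-1}$, the bounds \eqref{eq:T}--\eqref{eq:lip2} yield
\[
s=\|T_m\|+\tfrac12|(T_m-\hT)[V]|\le K\Gamma+Ch\sqrt p,\qquad s'\le K\sqrt h\,|m-\hb|\le Ch\sqrt p .
\]
By Lemma \ref{lem:tv}(a), both $\TV(\Pi_y,N(m,V))$ and $|\hb^E-m|$ are at most $C(\Gamma+h\sqrt p+\omega)$. Shifting the mean from $m$ to $\hb^E$ completes the proof.\hfill$\square$

\section{Verification of (C1)--(C3) for the Regression Examples}\label{app:ver}

\emph{Condition (C1).} In the normal models, the derivatives of $q_i$ are bounded uniformly in $x$ and in the mean, as long as $\sigma$ stays in a compact subset of $(0,\infty)$. In Example \ref{sec:gen}.2 we have $|\sigma-\sigma_g|\le\delta_0$ on $\B(\delta_0)$, so we take $\delta_0=\sigma_g/2$.

In the logistic model, let $P$ be the success probability. Since $P'=P(1-P)$, every derivative of $q_i$ is a finite linear combination of terms $P^a(1-P)^{a'}$ with $a,a'\ge0$, and so is bounded.

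\emph{Condition (C3).} Under the model, each expected score vanishes, and $J=\sum_iZ_i^TJ_iZ_i$ with $J_i=\int f_i^{\alpha-1}\nabla f_i\nabla f_i^T$. In the normal models, $J_i$ is a fixed positive definite diagonal matrix.

In the logistic model, $J_i$ is a positive continuous function of $z_i^T\beta_g$. By (C4), choose $t>0$ with $\lambda(tn)\le1/2$ for large $n$. Then choose $a$ so that $|z_i^T\beta_g|>a$ for at most $tn/2$ indices. The other indices contribute at least $S/2$ to $S$, which gives (C3).

\emph{Condition (C2).} We have $EQ_X(\theta_g)-EQ_X(\theta)=(1+\alpha)^{-1}\sum_id_\alpha(g_i,f_{i,\theta})$, a sum of non-negative terms. Let $t$ be as above. If $|b|>\delta\sqrt n$, then $|U_ib|\ge\delta/2$ for more than $tn$ indices. Otherwise we would have $|b|^2\le\lambda(tn)|b|^2+n\delta^2/4<|b|^2$.

In the logistic model $M\equiv1$. At least $tn/2$ of these indices have $|z_i^T\beta_g|\le a$. For them the difference between the two success probabilities is bounded below, and hence so is $d_\alpha$.

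In the normal models, with $\mu=z_i^T(\beta-\beta_g)$,
\begin{equation}\label{eq:conv}
\int f_{i,\theta}^\alpha g_i=(2\pi\sigma^2)^{-\alpha/2}\frac{\sigma}{\sqrt{\sigma^2+\alpha\sigma_g^2}}\exp\Big\{-\frac{\alpha\mu^2}{2(\sigma^2+\alpha\sigma_g^2)}\Big\}.
\end{equation}
Divided by $M(\theta)=\max\{1,(2\pi\sigma^2)^{-\alpha/2}\}$, this tends to zero as $(\mu,\sigma)$ leaves the compact subsets of $\R\times(0,\infty)$. The other two terms of $d_\alpha$ add up to at least a constant times $M(\theta)$. Also $d_\alpha/M$ is continuous and vanishes only at $(0,\sigma_g)$. It is therefore bounded below when $|U_ib|\ge\delta/2$.

So (C2) holds for $EQ_X$ in all three models. To pass to $Q_X$, write
\[
f^\alpha_{i,\theta}(X_i)=M(\theta)\int_0^11\{f^\alpha_{i,\theta}(X_i)>vM(\theta)\}\,dv .
\]
In the normal models, these events say that $(X_i,z_i)$ lies in a slab. In the logistic model, they say that $(2X_i-1)z_i$ lies in a half-space. Both classes of sets have VC dimension $O(p)$. Symmetrisation and Sauer's lemma, which require only independence, give
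\[
\sup_\theta|Q_X(\theta)-EQ_X(\theta)|/M(\theta)=O_P(\sqrt{np\log n})=o_P(n).
\]
This proves (C2).

\emph{The skewness in Example \ref{sec:gen}.2.} Let $\bar q(\mu,\sigma)$ be the expectation of $q_i$, and denote its derivatives by subscripts. By Lemma \ref{lem:arr}(c), the last coordinate of $\bar T[H^{-1}]$ equals
\[
-n^{-1/2}\big\{(p-1)\,\bar q_{\mu\mu\sigma}/\bar q_{\mu\mu}+\bar q_{\sigma\sigma\sigma}/\bar q_{\sigma\sigma}\big\},
\]
evaluated at $(0,\sigma_g)$. By \eqref{eq:conv}, $\bar q_{\mu\mu}(0,\sigma)=-(2\pi)^{-\alpha/2}\sigma^{1-\alpha}(\sigma^2+\alpha\sigma_g^2)^{-3/2}$. Hence
\[
\bar q_{\mu\mu\sigma}/\bar q_{\mu\mu}=-\frac{2+\alpha^2}{(1+\alpha)\sigma_g}\ne0,
\]
and $\chi\gtrsim p/\sqrt n$ as $p\to\infty$.

\section{Proof of Theorem \ref{thm:lin}}

Constants may now depend on $\alpha,\sigma,c_*$, but not on $\delta$, $\epsilon_0$ or the tolerance $\eta$ below. Put $x_i=z_i^T\beta_g-y_i$ and $e_i=z_i^T\beta_g-X_i$. Up to an additive constant,
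\[
Q_y(b)=\sum_i\varphi(x_i+u_i^Tb),\qquad\varphi(t)=\alpha^{-1}(2\pi\sigma^2)^{-\alpha/2}e^{-\alpha t^2/(2\sigma^2)} .
\]
Take $K$ to bound the first five derivatives of $\varphi$, and let $\mu_j=E\varphi^{(j)}(e_1)$. By \eqref{eq:conv},
\[
\mu_1=\mu_3=0,\qquad\mu_2=(1+\alpha)^{-3/2}\varphi''(0)<0,\qquad\mu_4>0 .
\]
Thus $H=|\mu_2|I$ and $\bar T=0$. Part (c) follows from (a) and (b) by passing to subsequences.

\subsection{Upper bounds}

The bound on $\Delta_2$ is Theorem \ref{thm:gen}(a) with $\chi=0$. For $\Delta_1$, by \eqref{eq:D1} it suffices to show that $\sup_y\|\hH-H\|=O_P(\rho_1)$.

If all $|c_i|\le1$, then $\|\sum_{i\in I}c_iu_iu_i^T\|^2=\sum_{i,j\in I}c_ic_j(u_i^Tu_j)^2\le F_{|I|}^2$. Hence $\|\nabla^2Q_y(\hb)-\nabla^2Q_X(\hb)\|\le2KF_k$. Also $\|\nabla^2Q_X(0)+H\|=O_P(\sqrt{hp})$. It remains to bound $\nabla^2Q_X(\hb)-\nabla^2Q_X(0)$.

Let $l=k+p$. By Lemma \ref{lem:arr}(a), $F_l\le F_k+F_p\le\rho_1$. By Lemma \ref{lem:loc}(c), $\sup_y|\hb|=O_P(\sqrt l)$.

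For a matrix $L$ with $\|L\|\le1$, let $a_i(L)$ be $u_i^TLu_i$ truncated to $[-a,a]$, where $a=F_l/l$. We have $\sum_{i\in I}|u_i^TLu_i|\le F_l$ whenever $|I|\le l$. So fewer than $l$ terms are truncated, and $\sum_i|u_i^TLu_i-a_i(L)|\le F_l$. Taylor's theorem now gives
\begin{equation}\label{eq:clip}
\|\nabla^2Q_X(b)-\nabla^2Q_X(0)\|\le2KF_l+\tfrac12Ka|b|^2+\Phi(b),
\end{equation}
where
\[
\Phi(b)=\sup_{\|L\|\le1}\Big|\sum_i\varphi'''(e_i)(u_i^Tb)\,a_i(L)\Big| .
\]

Fix a unit vector $b$. The variables $\varphi'''(e_i)$ are symmetric, and truncation is a contraction that fixes zero. The contraction principle \cite[Theorem 4.12]{LT} therefore gives
\[
E\Phi(b)\le2E\Big\|\sum_i\varphi'''(e_i)(u_i^Tb)u_iu_i^T\Big\|\le2Kh .
\]
Changing $e_i$ changes $\Phi(b)$ by at most $2Ka|u_i^Tb|$. By the bounded differences inequality, $\Phi(b)-E\Phi(b)$ is sub-Gaussian with variance factor $K^2a^2$.

As $\Phi$ is a seminorm, its supremum over the unit sphere is at most twice its maximum over a $\frac12$-net, which needs at most $5^p$ points. Thus $E\sup_{|b|=1}\Phi(b)\le C(h+a\sqrt p)$. At $b=\hb$, the right side of \eqref{eq:clip} is therefore $O_P(F_l+h\sqrt l)$, uniformly in $y$. By (C6), $h\sqrt l\le h\sqrt n\le C\sqrt{hp}$. This proves (a).

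\subsection{Lower bounds}

\emph{Step 1: linearisation.} Consider the four families of vectors
\[
w_i^{(1)}=u_i,\qquad w_i^{(2)}=u_i^{\otimes2}/\sqrt h,\qquad w_i^{(3)}=u_i^{\otimes3}/h,\qquad w_i^{(4)}=h_iu_i/h .
\]
Each satisfies $|w_i|^2\le h_i$. By Lemma \ref{lem:arr}(a), each also satisfies $|\sum c_iw_i|^2\le\sum c_i^2$, that is, $\sum w_iw_i^T\preceq I$. So $D_w=\sum_iw_iu_i^T$ has operator norm at most one.

Let $\eta>0$ be a small constant, and decrease $\delta_1$ and $\epsilon_0$ as Lemma \ref{lem:unif} requires. With probability tending to one, for these families, $j\le3$, $y\in\Y_k$ and $b\in\B$,
\begin{equation}\label{eq:op}
\Big\|\sum_i\varphi^{(j+1)}(x_i+u_i^Tb)\,w_iu_i^T-\mu_{j+1}D_w\Big\|_\op\le\eta .
\end{equation}
Integrating along the segment from $0$ to $\hb$ gives
\begin{equation}\label{eq:linz}
\Big|\sum_i\{\varphi^{(j)}(x_i+u_i^T\hb)-\varphi^{(j)}(x_i)\}w_i-\mu_{j+1}D_w\hb\Big|\le\eta|\hb| .
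\end{equation}
Since $\nabla Q_y(\hb)=0$, the case $j=1$, $w=w^{(1)}$ reads $|\sum\varphi'(x_i)u_i+\mu_2\hb|\le\eta|\hb|$. Substituting this into the case $j=3$ shows that $\sum\varphi'''(x_i+u_i^T\hb)w_i^{(r)}$ is within $C\eta|\hb|$ of
\[
\Lambda_r(y)=\sum_i\Big\{\varphi'''(x_i)w_i^{(r)}-\frac{\mu_4}{\mu_2}\varphi'(x_i)D_{w^{(r)}}u_i\Big\},\qquad r=3,4 .
\]
Also, \eqref{eq:op} with $j=2$, $w=w^{(2)}$ and $\mu_3=0$ gives $|\hT[L]|\le\eta\sqrt h\|L\|$. We apply this to $L=\hH^{-1}-H^{-1}$ and use Lemma \ref{lem:loc}(c). The result is
\begin{equation}\label{eq:Lam}
\|\hT-h\Lambda_3(y)\|+\big|\hT[\hH^{-1}]-h\Lambda_4(y)/|\mu_2|\big|\le C\eta h(\Xi+B_k),
\end{equation}
where $B_k$ can be omitted for $y=X$.

\emph{Step 2: the uncontaminated sample.} The vector $\Lambda_3(X)$ is a sum of independent centred vectors $\zeta_i$ with $|\zeta_i|\le C\sqrt{h_i}$. The functions $\varphi'$ and $\varphi'''$ are linearly independent, so $(\varphi'(e_1),\varphi'''(e_1))$ has a non-singular covariance matrix. With (C6), this gives $E|\zeta_i|^2\ge c|w_i^{(3)}|^2\ge ch_i$. Hence
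\[
E|\Lambda_3(X)|^2\ge cp,\qquad E|\Lambda_3(X)|^4\le3\Big(\sum_iE|\zeta_i|^2\Big)^2+\sum_iE|\zeta_i|^4\le Cp^2 .
\]
The same two bounds hold for $\sum_i\{\varphi''(e_i)-\mu_2\}w_i^{(2)}$. By the Paley--Zygmund inequality, there is $c_2>0$ such that each of the events
\[
\{|\Lambda_3(X)|\ge c_2\sqrt p\},\qquad\{\|\nabla^2Q_X(0)+H\|\ge c_2\sqrt{hp}\}
\]
has probability at least $c_2$.

Choose $C_2$ with $P(\Xi>C_2\sqrt p)\le c_2/4$. Intersect each of the two events with $\{\Xi\le C_2\sqrt p\}$ and with the events of Step 1 and Lemma \ref{lem:loc}. Call the results $\mathcal E$ and $\mathcal E'$. Each has probability at least $c_2/2$ for large $n$. Since $c_2$ and $C_2$ do not depend on $\eta$, we may take $\eta$ small relative to them.

\emph{Step 3: the bound for $\Delta_2$.} Let $I$ and $v$ attain $B_k$, and choose signs $\varsigma_i\in\{-1,1\}$ with $\varsigma_iu_i^Tv=|u_i^Tv|$. At $t_0=\sigma\sqrt{3/\alpha}$ we have $\varphi'''(t_0)=0$ and $\varphi'(t_0)\ne0$. Define $y^\pm\in\Y_k$ by setting $x_i=\pm\varsigma_it_0$ for $i\in I$ and leaving the other observations unchanged. Then
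\[
\Lambda_4(y^+)-\Lambda_4(y^-)=-\frac{2\mu_4}{\mu_2}\varphi'(t_0)\,D_{w^{(4)}}\sum_{i\in I}\varsigma_iu_i .
\]
By (C6), $D_{w^{(4)}}=\sum_i(h_i/h)u_iu_i^T\succeq c_*I_p$. So this difference has norm at least $cB_k$.

Let $s(y)=\|\hT\|+\frac12|\hT[\hH^{-1}]|$. By \eqref{eq:Lam}, on $\mathcal E$,
\[
s(X)+s(y^+)+s(y^-)\ge c_2h\sqrt p+chB_k-C\eta\rho_2 .
\]
For small $\eta$, one of the three data sets therefore has $s(y)\ge c\rho_2$. Since $h^{3/2}\sqrt p+\omega=o(\rho_2)$, Lemma \ref{lem:tv}(b) gives $\Delta_2\ge c\min(1,\rho_2)$ on $\mathcal E$.

\emph{Step 4: the bound for $\Delta_3$.} Take $y=X$. On $\mathcal E$, \eqref{eq:Lam} gives $\|\hT\|\ge c_2h\sqrt p/2$ for small $\eta$. Lemma \ref{lem:tv}(a) at $(\hb,\hH^{-1})$ gives $|\hb^E-\hb|\le C(\sqrt{hp}+\omega)$. Hence $|\hb^E|\le\delta\sqrt n/2$, and $\|T_{\hb^E}-\hT\|=o(h\sqrt p)$ by \eqref{eq:lip}. Lemma \ref{lem:tv}(b) at $(\hb^E,\hH^{-1})$ now gives $\Delta_3\ge c\min(1,\rho_3)$ on $\mathcal E$.

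\emph{Step 5: the bound for $\Delta_1$.} We use Lemma \ref{lem:tv}(c) with $(m,V)=(\hb,H^{-1})$, so that $s'=\|\hH-H\|$ and $s\le\|\hT\|_*$.

Let $I$ attain $F_k$, and define $y$ by setting $x_i=0$ for $i\in I$. Then $\nabla Q_y(0)=\sum_{i\notin I}\varphi'(e_i)u_i$ and
\[
\nabla^2Q_y(0)+H=\{\varphi''(0)-\mu_2\}\sum_{i\in I}u_iu_i^T+\sum_{i\notin I}\{\varphi''(e_i)-\mu_2\}u_iu_i^T .
\]
With probability at least $1/2$, the two random sums have norms at most $C\sqrt p$ and $C\sqrt{hp}$ respectively. As $\varphi''(0)\ne\mu_2$, Lemma \ref{lem:loc}(b) and \eqref{eq:lip} then give $s'\ge cF_k-C\sqrt{hp}$. Also $s\le C\sqrt{hp}$ by \eqref{eq:T}. So Lemma \ref{lem:tv}(c) proves the claim when $F_k\ge C_3\sqrt{hp}$, for a sufficiently large constant $C_3$.

Otherwise $\rho_1\le(1+C_3)\sqrt{hp}$, and we take $y=X$. On $\mathcal E'$, \eqref{eq:linz} with $j=2$ and $w=w^{(2)}$ gives
\[
s'\ge c_2\sqrt{hp}-\eta\sqrt h\,|\hb|\ge c_2\sqrt{hp}/2
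\]
for small $\eta$. Lemma \ref{lem:loc}(c) gives $s\le Ch\sqrt p=o(\sqrt{hp})$. Lemma \ref{lem:tv}(c) applies again, and the proof is complete.\hfill$\square$

\section{Proof of Corollary \ref{cor}}

The design quantities are unchanged by invertible linear maps of the covariates, so let $z_i\sim N(0,I_p)$. Let $Z_I$ be the matrix with rows $z_i^T$, $i\in I$. All the bounds below hold with probability tending to one and with absolute constants. We may assume $k\le n/2$, and the bounds on $B_k$ and $F_k$ are needed only for $k\ge1$.

Since $\log n\ll p\ll n$, the eigenvalues of $S/n$ and all the numbers $|z_i|^2/p$ lie in $[1/2,2]$. Thus $p/(4n)\le h_i\le4p/n$. This gives (C6) and $h\log n\to0$.

For $|I|=l$, the operator norm $\|Z_I\|_\op$ and the Schatten norm $\|Z_I^TZ_I\|^{1/2}$ are $1$-Lipschitz functions of $Z_I$. The first has mean at most $\sqrt l+\sqrt p$. The second has fourth moment $lp(l+p+1)$. By Gaussian concentration and a union bound, neither exceeds its mean by more than $3\sqrt{l\log(en/l)}$, simultaneously for all $I$ and $l$. Hence
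\[
\lambda(l)\le C\,\frac{p+l\log(en/l)}n,\qquad
F_k\le C\Big(\frac p{\sqrt n}+\epsilon\sqrt p+\epsilon\log\frac e\epsilon\Big).
\]
This gives (C4), and also $B_k\le\sqrt{k\lambda(k)}\le C\{\sqrt p+\epsilon\sqrt{n\log(e/\epsilon)}\}$.

For a small absolute constant $c$, we have $P\{|z_{i1}|\ge c\sqrt{\log(e/\epsilon)}\}\ge\sqrt\epsilon$ for all $\epsilon\le1/2$. The expected number of such indices is at least $n\sqrt\epsilon\ge\max(\sqrt2\,k,\sqrt n)$. By Chebyshev's inequality there are at least $k$ of them. Take the unit vector $v$ for which $u_i^Tv=z_{i1}/(\sum_jz_{j1}^2)^{1/2}$. It shows that
\[
B_k\ge c\,\epsilon\sqrt{n\log(e/\epsilon)},\qquad F_k\ge\lambda(k)\ge c\,\epsilon\log(e/\epsilon).
\]
Taking traces also gives $F_k\ge k\min_ih_i/\sqrt p\ge\epsilon\sqrt p/4$. This proves the first two relations in \eqref{eq:gauss}.

The law of the projection matrix $(u_i^Tu_j)_{i,j}$ is invariant under orthogonal conjugation. So the vector $(u_i^Tu_j)_{j\ne i}$, whose length is at most $\sqrt h$, has a uniformly distributed direction. The $\ell_3$ norm of this direction is a $1$-Lipschitz function with mean $O(n^{-1/6})$. By concentration on the sphere, it is at most $Cn^{-1/6}$ except with probability $e^{-cn^{2/3}}$. A union bound over $i$ gives $\Gamma^2\le nh^3+C\sqrt n\,h^{3/2}$, which is the last relation in \eqref{eq:gauss}.

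The first two rows of Table \ref{tab} now follow from Theorem \ref{thm:lin}(c). In the last row, sufficiency follows from Theorem \ref{thm:gen}(a). Necessity follows from Theorem \ref{thm:lin}(b), applied along a subsequence on which $p^3/n^2$ is bounded away from zero.\hfill$\square$

\end{document}
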